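# Progressive global random search in the maximum norm, with regularly shrinking radii, is not asymptotically optimal for typical continuous functions

Claude

*Autonomous unpublished manuscript*

Devroye's progressive global random search samples uniformly outside spheres around the earlier points, with radii proportional to a given number $\gamma_n$. His theorem on asymptotic optimality asserts that the value of the current sample tends to the minimum in probability. We show that, in the maximum norm on $[0,1]^d$, this fails for all continuous functions outside a set of first category whenever $\gamma_n$ decreases to $0$ and the increments of $\gamma_n^{-d}$ tend to $0$. Along nonrandom subsequences, the samples converge almost surely to any prescribed point of the interval ($d=1$) or of the boundary of the cube ($d\ge2$). Every vanishing sequence $\gamma_n$ allowed by that theorem is covered. For these sequences we also obtain counterexamples on which the sampling region is almost surely never empty.

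*Key words*: Global Optimization, Random Search, Asymptotic Optimality, Counterexample, Baire Category.

## 1. Introduction

Crude random search [2] spends a fixed share of its evaluations where the objective function $Q$ is large. Devroye [3], following exclusion ideas of Brooks [2] and Shubert [9], proposed to remove a sphere around each earlier point from the search. Its radius is $\gamma_n$ times the excess of the value at that point over the best value so far. If $\gamma_n\to0$, the best value converges to the minimum for every continuous $Q$ [3, Theorem 1]. The advantage over crude search is expressed by a second statement [3, Theorem 2]: if $\gamma_n$ decreases slowly and regularly, then the value of the *current* sample also converges to the minimum, in probability. This property is called asymptotic optimality.

The sampling rule has since reappeared. With constant $\gamma_n$ it is the LIPO algorithm of Malherbe and Vayatis [7]. Ahmed, Vaswani and Schmidt [1] and Fourati et al. [4] study versions in which the slope $1/\gamma_n$ grows. Their convergence results concern the best value found. Negative results for other algorithms are due to Liu et al. [6], on last-iterate guarantees for optimistic bandit methods, and to Huang and Zhang [5], on probabilistic direct search. We know of no published work that re-examines Devroye's second theorem.

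We show that in the maximum norm its conclusion fails for the typical continuous function, for every admissible sequence $\gamma_n\to0$. For $d=1$ the choice of norm is immaterial. At infinitely many nonrandom iterations the sample is bad with probability close to one, and on the interval it can be made to fall next to the global *maximum*. We do not settle the Euclidean norm for $d\ge2$, and we claim no Lipschitz or Hölder regularity for the counterexamples.

Continuity is the main obstacle. Late in the search, $Q$ is almost constant on the scale of the spheres, and the configuration of points is random. An arbitrarily small change of $Q$ must nevertheless make a hole open between the spheres at one given iteration, with high probability, while no comparable hole is open elsewhere. Section 2 states the results. Section 3 constructs such a change when the function values may be randomized. The proofs, including the removal of the randomization, are in the Appendix.

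## 2. Failure of asymptotic optimality

Let $B=[0,1]^d$, $\|x\|=\max_k|x^{(k)}|$ and $q_{\min}=\min_BQ$. The closed sphere $S(x,a)$ is thus a cube. (No norm is fixed in [3], and this one is mentioned in its appendix.) Given positive numbers $\gamma_n$, the search proceeds as follows.

(i) $X_1$ is uniform on $B$.

(ii) At step $n$, let $M_n=Q(X_n^*)=\min_{i\le n}Q(X_i)$ and
$$A_n=B\setminus\bigcup_{i\le n}S\big(X_i,\gamma_n(Q(X_i)-M_n)\big).$$

(iii) If $A_n\ne\emptyset$, then $X_{n+1}$ is uniform on $A_n$. Otherwise the step is *idle* and $X_{n+1}=X_n^*$.

The set $A_n$ is relatively open, so it has positive volume unless it is empty. The empty case is not defined in [3]. Our convention favours asymptotic optimality, and Theorem 2 below does not depend on it.

We always assume that
$$\gamma_n\to0,\qquad \gamma_n\text{ is nonincreasing for all large }n.\tag{1}$$
Then $M_n\to q_{\min}$ almost surely for continuous $Q$. Indeed, as long as $M_n>q_{\min}+\epsilon$, a fixed neighbourhood of a minimizer lies in $A_n$ for all large $n$.

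Put $K_n=\gamma_n^{-d}$ and $\Delta_n=K_{n+1}-K_n$. Theorem 2 of [3] asserts that $Q(X_n)\to q_{\min}$ in probability if, in addition,
$$n/K_n\to\infty,\qquad \Delta_n\text{ is eventually nonincreasing},\qquad n\Delta_n/K_n\to0.\tag{2}$$
The last condition gives $K_n=n^{o(1)}$ and $\Delta_n\le n^{-1+o(1)}$. Hence (2) implies both of the conditions that we use:
$$\Delta_n\to0,\tag{3}$$
$$\Delta_n\log^2n\to0.\tag{4}$$

Fix any infinite set $\mathcal N$ of integers such that
$$\gamma_{n-1}\ge(1+2n^{-2})\gamma_n,\qquad n\in\mathcal N.\tag{5}$$
Such a set exists because $\gamma_n\to0$. Let $D=B$ if $d=1$, and let $D$ be the boundary of $B$ if $d\ge2$. A property is *typical* in a complete metric space if it holds outside a set of first category [8]. Spaces of continuous functions carry the uniform metric.

**Theorem 1.** *Assume (1) and (3), and use the maximum norm. A typical $Q\in C(B)$ has the following properties.*

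*(a) For every $x\in D$ there are nonrandom $n_1<n_2<\cdots$ in $\mathcal N$ such that $X_{n_j+1}\to x$ with probability one.*

*(b) The number $\epsilon_Q=\max_DQ-q_{\min}$ is positive, and*
$$\limsup_n\mathbf P\{Q(X_n)>q_{\min}+\epsilon\}=1,\qquad0<\epsilon<\epsilon_Q.\tag{6}$$

**Theorem 2.** *Assume (1) and (4), and use the maximum norm. Let $x_0$ be an interior point of $B$, let $0<C<1/\sup_n\gamma_n$, and put*
$$\mathcal C=\{Q\in C(B):0\le Q(x)\le C\|x-x_0\|\text{ for all }x\}.$$
*For every $Q\in\mathcal C$, with probability one no step is idle. A typical $Q\in\mathcal C$ has properties (a) and (b).*

Thus Theorem 2 of [3] has continuous counterexamples for every sequence satisfying (1) and (2). So does its noisy extension [3, Theorem 4], which contains the noiseless case.

The relative efficiency is defined in [3] as
$$g(n,\epsilon)=\mathbf P\{Q(X_1)\ge q_{\min}+\epsilon\}\big/\mathbf P\{Q(X_{n+1})\ge q_{\min}+\epsilon\},$$
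and is asserted there to tend to infinity. By (6), its lower limit equals its numerator. This is the least value possible, and it is below the value $1$ of crude search.

The gap in the proof in [3] is a normalization. The conditional probability of a bad sample is taken to be the volume of $A_n\cap\{Q>q_{\min}+\epsilon\}$, whereas it is this volume divided by the volume of $A_n$. The numerator can only grow slowly, but the ratio can jump from nearly $0$ to nearly $1$ in one step.

The packing argument in [3] is unaffected. Once $M_n\le q_{\min}+\epsilon/2$, the later samples up to time $n$ with values above $q_{\min}+\epsilon$ are at least $\epsilon\gamma_n/2$ apart. Their number is therefore $O(K_n)$. Under (3) their proportion tends to zero, so the iterations responsible for (6) have density zero. Theorems 1 and 2 show that this averaged statement cannot be upgraded to convergence in probability, even along a preassigned set $\mathcal N$.

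A faster decrease of $\gamma_n$ does not help.

**Corollary.** *Assume (1), use the maximum norm, and suppose that $\Delta_n$ has a limit in $[0,\infty]$, as it does if it is eventually monotone. Then the search is not asymptotically optimal for a typical $Q\in C(B)$.*

**Example.** (i) The sequences $\gamma_n^d=1/\log(n+1)$ and $\gamma_n^d=\exp(-(\log n)^p)$, $0<p<1$, of the kind proposed in [3], satisfy (4).

(ii) The sequences $\gamma_n^d=n^{-a}$ satisfy (4) for $0<a<1$. The Corollary covers all $a>0$.

In these examples $\mathcal N$ may be any infinite set of sufficiently large integers.

## 3. Search with randomized values

A *rule* is a bounded Borel function $F:B\times[0,1]\to[0,\infty)$. The search under $F$ is (i)–(iii) with $Q(X_i)$ replaced by $V_i=F(X_i,U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. Idle steps produce no new value. We shall later imitate a rule by a rapidly oscillating function, an idea familiar from Young's generalized curves [10].

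Fix the following data:

- a point $y$, interior to $B$ if $d=1$ and relatively interior to a facet of $B$ if $d\ge2$;
- a closed sphere $Z\subset B$ of positive radius with $y\notin Z$;
- a Lipschitz function $f$ that is constant near $y$;
- a number $0<h\le1/10$.

We consider two cases.

(A) Condition (3) holds and $f>0$ on $B$.

(B) Condition (4) holds, $Z$ has centre $x_0$, $f(x_0)=0$, and $f(x)\ge a\|x-x_0\|$ for some $a>0$.

**Theorem 3.** *Assume (1) and either (A) or (B), use the maximum norm, and let $\delta>0$. For every sufficiently large $n\in\mathcal N$ there is a rule $F$ such that, for all $x$ and $u$,*
$$|F(x,u)-f(x)|\le hf(x),\quad\text{or else}\quad x\in Z\text{ and }F(x,u)=0,\tag{7}$$
*and such that, with probability greater than $1-\delta$, step $n$ is not idle and $\|X_{n+1}-y\|<\delta$.*

To describe the rule, we may assume that $f(y)=1$, since a common factor can be moved from the values to the $\gamma_m$. For $d\ge2$ we may assume that $y$ lies on the facet $x^{(1)}=0$. Put
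$$\tau=(1+n^{-2})\gamma_n,\qquad W=B\cap S(y,w\tau),\qquad J=\lceil\log_2n\rceil,$$
where $w$ is a constant chosen in Lemma A.2. By (5), $\gamma_n<\tau<\gamma_{n-1}$. In case (B) let
$$S_j=S(x_0,\rho_j),\qquad\rho_j=n^{-10(J+2-j)},\qquad0\le j\le J+1.$$
In case (A) let all $S_j$ be empty. The value at $x$ is generated as follows.

(R1) On $S_0$ it is $0$. On $Z\setminus S_0$ it is $0$ if a coin shows heads, which has probability $1/8$.

(R2) On $W$, with probability $1/2$, the value is *aimed at $c$*, meaning that it equals $|x^{(1)}-c|/\tau$. Here $c$ is uniform among the points of the grid $(h\tau/10)\mathbf Z$ for which this value lies in $[1-h,1+h]$. There are at most $42$ such points.

(R3) In all other cases it is uniform on $[(1-h)f(x),(1+h)f(x)]$.

Once a zero has been observed, the radii are $\gamma_mV_i$. A cube whose value is aimed at $c$ then leaves the hyperplane $x^{(1)}=c$ exactly at step $n$, wherever its centre happens to be. The uniform values serve two purposes. Near $y$ they steer the configuration into a position where aiming opens a hole. Elsewhere they make it unlikely that a hole opens at about the same time.

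## Appendix

**Conventions for the proof of Theorem 3.** Limits are taken as $n\to\infty$ in $\mathcal N$.

First consider the rule with $S_0=W=\emptyset$, which does not depend on $n$. It samples $Z$ infinitely often, almost surely. Otherwise some sphere in $Z$ with rational centre and radius would lie in $A_m$ for all large $m$ and never be hit. Hence a zero is almost surely observed. Let $T$ be the first time by which this has happened and from which $\gamma_m$ is nonincreasing.

Almost every history up to $T$ avoids $y$, and also $x_0$ in case (B). It therefore avoids $S_0\cup W$ for large $n$, and on such histories the two rules agree. By Fatou's lemma we may fix one such history and work conditionally on it, provided that $w$ does not depend on the history.

From now on $M_m=0$. A sample is *positive* if its value is positive. The other samples exclude only themselves, and we disregard their cubes. This changes neither the volume nor the emptiness of $A_m$. We write $V_x$ for the value of a sample $x$, and say that $X_{m+1}$ is *drawn at level* $\gamma_m$. After time $T$,
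$$\|z-x\|>\gamma V_x\quad\text{if }z\text{ is drawn at level }\gamma\text{ and }x\text{ is an earlier positive sample}.\tag{8}$$

In Lemmas A.1 and A.2, lengths and levels are measured in units of $\tau$, so that $\gamma_n<1<\gamma_{n-1}$. For large $n$, all samples at a bounded distance from $W$ are drawn after time $T$ and have values in $[1-h,1+h]\subset[0.9,1.1]$.

**Lemma A.1.** *Fix $w$, $\Gamma\ge1$ and $0<\theta\le1/10$. With probability tending to one, the following holds for all $m\le n$ with $\gamma_m\le\Gamma$:*
$$\text{every cube of side }\theta\text{ in }W\text{ meets some }S(X_i,(1+\theta)\gamma_mV_i),\quad i\le m.\tag{9}$$

**Proof of Lemma A.1.** A cube that violates (9) lies in $A_{m'}$, and is not hit, at every step $m'$ with $\gamma_m<\gamma_{m'}\le(1+\theta)\gamma_m$. It contains a grid cube of side $\theta/2$. This range of levels contains an interval from a geometric grid of ratio $(1+\theta)^{1/3}$. There are only $O(1)$ relevant pairs of a grid cube and a grid interval.

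By (3), the number of steps with level in a given grid interval, divided by $K_n$, tends to infinity. A grid cube contained in $A_{m'}$ is hit with conditional probability at least a constant times $1/K_n$. A union bound finishes the proof. ∎

**Lemma A.2.** *There is a $w$, depending only on $d$, $h$ and $\delta$, such that with probability at least $1-\delta/2-o(1)$ the set $A_n\cap W$ has volume at least $\frac12(h/2)^{d-1}n^{-2}$.*

**Proof of Lemma A.2.** We place $H$ disjoint *cells* in $W$. Certain samples in a cell, drawn before step $n$, will be called its *trials*, and each trial has a *favourable* outcome. We shall arrange three things.

1. A cell has at most $t$ trials.
2. Given the past and the fact that the next sample is a trial of a given cell, it is favourable with probability at least $p>0$.
3. If (9) holds, a cell without unfavourable trials contains a part of $A_n$ of the stated volume.

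The constants $t,p,\Gamma,\theta$ and the size of the cells depend only on $d$ and $h$.

This suffices. Give a cell the weight $p^{t-j}$ after $j$ trials, all favourable, and the weight $0$ after an unfavourable trial. A step changes at most one weight, and does not decrease it in conditional mean. The product over the cells of one minus the weight is therefore a supermartingale. Hence the probability that every cell has an unfavourable trial is at most $(1-p^t)^H$. Choose $H$ to make this less than $\delta/2$, choose $w$ so that the cells fit in $W$, and apply Lemma A.1.

A sample is *old* if it is drawn at a level above $\Gamma$, and *new* otherwise. By (8), old samples near $W$ are more than $0.9\Gamma$ apart.

*The case $d=1$.* Let $\Gamma=11\exp(1+3/h)$, and let the cells be intervals of length $10\Gamma$. We describe the trials assuming (9). If a prescribed outcome is unavailable because (9) has failed, the trial counts as favourable. A cell with fewer than two old samples has no trials.

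Let $a<b$ be adjacent samples in a cell at a step $m\le n$ with $\gamma_m\le\Gamma$. By (8), the intervals of the other samples reach less far into $(a,b)$ than those of $a$ and $b$. This remains true after enlargement by the factor $1+\theta$. So the free part of the gap is $(a+\gamma_mV_a,b-\gamma_mV_b)$, and (9) gives
$$b-a\le(1+\theta)\gamma_m(V_a+V_b)+\theta.$$
Taking $m=n$ shows that every gap of length at least $3$ is split before step $n$. Moreover, the free part has length $O(\theta)$, so the splitting point is
$$a+(b-a)\frac{V_a}{V_a+V_b}+O(\theta).\tag{10}$$
Here and in the rest of this case, the constants in $O(\theta)$ depend only on $h$.

Apply (9) at the first step with $\gamma_m\le\Gamma$. It shows that each half of a cell contains an old sample. Let $a<b_0$ be the two leftmost old samples of the cell, and let $b_1,b_2,\ldots$ be the successive later right neighbours of $a$. Put
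$$s=(b_0-a)V_a/(V_a+V_{b_0})\in[0.4\Gamma,6\Gamma].$$

As $v$ ranges over $[1-h/2,1+h/2]$, the number $\log(1+v/V_a)$ fills a subinterval of $[1/2,1]$ of length at least $h/3$. The integer multiples of this subinterval cover $[1+3/h,\infty)$. By the choice of $\Gamma$, we can therefore select such a $v$ and an integer $1\le q\le2\log(2\Gamma)$ with
$$s\,\big(V_a/(V_a+v)\big)^q=2(1+V_a).$$
There are $q+2$ trials.

- The samples $b_1,\ldots,b_q$ are favourable if their values are within $\theta$ of $v$. By (10), $b=b_{q+1}$ then satisfies $b-a=2(1+V_a)+O(\theta)$.
- The sample $b$ is favourable if its value is aimed at a specified grid point $c$ nearest to $b-1$. Then $V_b=b-c$ and $|V_b-1|\le h/20$.
- The sample $a'$ that splits $(a,b)$ is favourable if its value is aimed at the same $c$.

The last outcome is available for small $\theta$, because (10) gives
$$c-a'=V_b\Big(\frac{2(1+V_a)}{V_a+V_b}-1\Big)+O(\theta),$$
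which is within $h/6+O(\theta)$ of $1$. Fix $\theta\le h/2$ small enough for this, and so that all the gaps $(a,b_j)$, $j\le q+1$, are longer than $3$. Then all these samples do occur, and we can take $p=\min(\theta/(2h),1/84)$.

If all trials are favourable, the intervals of $a'$ and $b$ cover $(a',b)$ at every level $\gamma\ge1$. So $a'$ and $b$ are still adjacent at step $n$. The free interval between them then has length $(1-\gamma_n)(b-a')\ge n^{-2}/2$.

*The case $d\ge2$.* Call $x^{(1)}$ the *height* of $x$, and let $\pi x$ be its projection on the facet. The cells are sets $B\cap S(y_0,2\Gamma)$ with $y_0$ on the facet. Put $\Gamma_1=\Gamma/100$ and $\Gamma_2=\Gamma_1/100$. By (8), a cell receives at most $t_0=t_0(d)$ samples at levels $\ge\Gamma_2$. Put $\beta=h/(2t_0)$, define $\Gamma$ by $\beta\Gamma_2=2$, and let $\theta=1/\Gamma$. Note that $\Gamma_2\ge40$.

A sample $z$ drawn at step $m$ is *visible* if the segment from $\pi z$ to $z$ lies in $A_m$. A new sample $z\in S(y_0,\Gamma)$ is *tall* if the vertical segment over $\pi z$, from height $0$ to height $\max(z^{(1)},2)$, lies in $A_m$.

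All new samples in the cell are trials. Their number is bounded, by (8). The favourable outcomes are as follows.

- Before the first tall sample, the $j$-th trial must have its value in $[1-2j\beta,\,1-(2j-1)\beta]$. Nothing is required if $j>t_0$.
- The first tall sample must have its height in $[1+h/2,1+h]$ and its value aimed at $c=0$.
- Later trials must have values at most $1$.

Given the past, the projection, and the fact that the sample is tall, its height is uniform on an interval that starts at $0$ and has length between $2$ and $\Gamma$. So the second outcome has conditional probability at least $h/(168\Gamma)$. The others have probability at least $\beta/(4h)$.

Assume (9), and that all trials of the cell are favourable. We first show that a tall sample is drawn at a level $\ge\Gamma_2$. Suppose not. Then the values of the new samples in the cell at these levels decrease by at least $\beta$ each time.

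Among two points of the facet at distance $\Gamma/2$, at most one is within $\Gamma/10$ of an old sample. So there is a point $y_1$ on the facet, with $\|y_1-y_0\|\le\Gamma/2$, such that $S(y_1,10\Gamma_1)$ contains no old sample. Likewise there is a point $y_2$ on the facet, with $\|y_2-y_1\|\le\Gamma_1/2$, such that $S(y_2,10\Gamma_2)$ contains no sample drawn at a level above $\Gamma_1$.

For a sample $u\in S(y_1,3\Gamma_1)$ drawn at a level $\gamma\ge\Gamma_2$, we claim that
$$u^{(1)}\le\gamma V_u+2\quad\Longrightarrow\quad u\text{ is visible}.\tag{11}$$
If $u$ is not visible, the cube of an earlier sample $v$ meets the segment below $u$ without containing $u$. Thus $u^{(1)}>v^{(1)}+\gamma V_v\ge\gamma V_v$. It follows that $\|v-u\|\le u^{(1)}\le3\Gamma_1$, so $v$ is a new sample in the cell. Hence $V_v\ge V_u+\beta$, and $u^{(1)}>\gamma V_u+\beta\Gamma_2=\gamma V_u+2$. This proves (11).

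Apply (9) at the last step with $\gamma_m\ge\Gamma_2$, to a cube with vertex $y_2$. For large $n$ we have $\gamma_m\le2\Gamma_2$. We obtain a sample $u\in S(y_2,3\Gamma_2)$, drawn at a level $\gamma\in[\gamma_m,\Gamma_1]$, with
$$u^{(1)}\le(1+\theta)\gamma_mV_u+\theta\le\gamma V_u+2.$$
So $u$ is visible. It is not tall, so when it was drawn the cube of an earlier sample $v$ met the vertical line above it, with
$$0<v^{(1)}-\gamma V_v\le2.$$
Now $v\in S(y_1,3\Gamma_1)$, and $v$ was drawn at a level at least $\gamma$. By (11), $v$ is visible. It is new, and its height exceeds $0.9\Gamma_2>2$. So $v$ is tall, a contradiction.

Let $x$ be the first tall sample, so that $V_x=x^{(1)}\in[1+h/2,1+h]$. We show that $A_n$ contains the box
$$E=\{z:0\le z^{(1)}<(1-\gamma_n)x^{(1)},\ \|\pi z-\pi x\|\le h/4\},$$
which has the required volume. The cube of $x$ misses $E$ at step $n$. If the cube of another sample $u$ meets $E$, then for large $n$
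$$\|u-x\|\le\max(x^{(1)},V_u+h/4)<2.$$
If $u$ precedes $x$, this contradicts (8), since $x$ was drawn at a level $\ge\Gamma_2$. If $u$ follows $x$, then $V_u\le1$, so $\|u-x\|\le V_x$. This also contradicts (8), since $u$ was drawn at a level at least $\gamma_{n-1}>1$. ∎

We return to the original units and turn to the other holes. Put $r(x)=\gamma_nf(x)$. Since $f$ is Lipschitz, for each fixed $c$ we have, uniformly,
$$\|x-z\|\le c\,(r(x)+r(z))\quad\Longrightarrow\quad f(z)=(1+o(1))f(x).\tag{12}$$

By (8) and (12), the spheres $S(X_i,r(X_i)/3)$ around the positive samples among $X_1,\ldots,X_n$ are disjoint for large $n$. (For the finitely many distinct points of the fixed history this is automatic.) Hence each $S(x,cr(x))$ contains $O(1)$ positive samples, and so does $W$.

The integral of $r^{-d}$ over the part of $B$ in each of these disjoint spheres is bounded below. In case (B) the spheres avoid $S(x_0,\rho_0/2)$. So the number of positive samples has a nonrandom bound
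$$P=O(K_n\Lambda),\qquad\Lambda=1\text{ in case (A)},\quad\Lambda=\log^2n\text{ in case (B)}.\tag{13}$$

The *critical levels* of a positive sample $x$ are the numbers
$$\frac{x^{(k)}}{V_x},\qquad\frac{1-x^{(k)}}{V_x},\qquad\frac{|x^{(k)}-u^{(k)}|}{V_x+V_u},\qquad1\le k\le d,$$
where $u$ ranges over the earlier positive samples within distance $10r(x)$. Each sample has $O(1)$ critical levels.

**Lemma A.3.** *Let $n$ be large, $m\le n$, $\gamma_n\le g\le1.01\gamma_n$, and let $z\in B$ with $f(z)>0$. Suppose that $z$ lies in none of the cubes $S(X_i,\gamma_nV_i)$, $i\le m$, while the cubes $S(X_i,gV_i)$, $i\le m$, cover $B\cap S(z,r(z))$. Then some positive sample within $3r(z)$ of $z$ has a critical level in $[\gamma_n,g]$.*

**Proof of Lemma A.3.** Let $I$ consist of the positive samples up to time $m$ whose cubes at level $g$ meet $S(z,r(z))$. By (12) they lie within $3r(z)$ of $z$. Each belongs, for some $k$, to one of the sets
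$$I_k^-=\{x\in I:x^{(k)}+\gamma_nV_x<z^{(k)}\},\qquad I_k^+=\{x\in I:x^{(k)}-\gamma_nV_x>z^{(k)}\}.$$
Put $a_k=\max_{I_k^-}(x^{(k)}+gV_x)$ and $b_k=\min_{I_k^+}(x^{(k)}-gV_x)$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

Suppose that no member of $I$ has a critical level in $[\gamma_n,g]$. The inequalities $a_k<b_k$, $a_k<1$ and $b_k>0$ hold with $\gamma_n$ in place of $g$, and so they hold at $g$ as well. Also $a_k<z^{(k)}+r(z)/2$ and $b_k>z^{(k)}-r(z)/2$. We can therefore choose $z'\in B\cap S(z,r(z))$ whose $k$-th coordinate lies in $(a_k,b_k)$ for every $k$. This point is not covered at level $g$, a contradiction. ∎

**Lemma A.4.** *With probability tending to one, $A_n\subset S_{J+1}\cup S(y,(w+4)\tau)$.*

**Proof of Lemma A.4.** We establish three estimates and then combine them. The *last $\ell$ steps* are the steps $n-\ell,\ldots,n-1$.

*Coins.* Toss the coin of (R1) at every step, whether it is used or not. By the strong law of large numbers, if the constant $c_0$ is large, then with probability as close to one as we wish,
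$$\text{the last }\ell\text{ steps contain at most }\ell/4+c_0\text{ heads, for every }\ell.\tag{14}$$
Put $L=\lceil2(P+c_0+1)\rceil$ and $\bar\Delta=\sup_{m\ge n/2}\Delta_m$. In both cases $\bar\Delta\Lambda\to0$ and $L=O(K_n\Lambda)=o(n)$. Let $g_m=(1+n^{-3})\gamma_m$. Since $L\bar\Delta=o(K_n)$,
$$\log(g_{n-\ell}/\gamma_n)=O(\ell\bar\Delta/K_n+n^{-3})=o(1),\qquad1\le\ell\le L.\tag{15}$$

*Critical levels.* Let $N(\ell)$ count the positive samples outside $W$, up to time $n$, that have a critical level in $[\gamma_n,g_{n-\ell}]$. For large $n$ the fixed history contributes nothing. For a later sample $x\notin W$, condition on the past, on $x$, and on $V_x>0$. Then $V_x$ is uniform as in (R3). By (12), the logarithm of each nonzero critical level has a density at most $2/h$.

By (13) and (15), $N(\ell)$ is thus stochastically dominated by a binomial variable with mean at most $\eta_n\ell$, where $\eta_n\to0$ does not depend on $\ell$. For fixed $\kappa>0$, Chernoff's bound gives $\mathbf P\{N(\ell)\ge\kappa\ell\}\le(e\eta_n/\kappa)^{\kappa\ell}$. Summing over $\ell$, with probability tending to one,
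$$N(\ell)<\kappa\ell,\qquad1\le\ell\le L.\tag{16}$$

*Quiet steps.* Call step $m$ *$j$-quiet* if it is idle or $X_{m+1}\in S_j$. We claim that, with probability tending to one, for all $n-L\le m<n$ and $0\le j\le J$,
$$\text{if }m\text{ is }j\text{-quiet, the cubes }S(X_i,g_mV_i),\ i\le m,\text{ cover }B\cap S(z,r(z))\text{ for all }z\in B\setminus S_{j+1}.\tag{17}$$
This is clear for idle steps, and so in case (A).

In case (B), suppose that the covering fails at a point $z'$. Then $\|z'-x_0\|\ge\rho_{j+1}/2$, and by (12) the set $A_m$ contains $B\cap S(z',n^{-3}r(z')/2)$. Since $\gamma_n\ge1/n$ for large $n$, the volume of $A_m$ is at least a constant times $(n^{-4}\rho_{j+1})^d$. The conditional probability that $X_{m+1}\in S_j$ is then $O(n^{-6})$. A union bound over $m$ and $j$ proves (17).

*Combination.* Assume (14), (16) and (17). Let $\ell_j$ be the least $\ell\ge1$ for which step $n-\ell$ is $j$-quiet. A step that is not $0$-quiet gives a positive sample or a head. Since $P+L/4+c_0<L$, we get $L\ge\ell_0\ge\ell_1\ge\cdots$.

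Each of the last $\ell_{j+1}-1$ steps gives either a head or a positive sample $z\notin S_{j+1}$. In the second case apply Lemma A.3 with $m=n-\ell_j$ and $g=g_m$, as (15) and (17) allow. It places $z$ within $3r(z)$ of a sample that lies in $W$ or is counted by $N(\ell_j)$. Each such sample accounts for $O(1)$ points $z$, and $W$ contains $O(1)$ samples. Hence, with constants $c_1,c_2$ independent of $n$ and $\kappa$,
$$\ell_{j+1}\le\ell_j/4+c_1N(\ell_j)+c_2.$$

Take $\kappa=\min\{1/(4c_1),1/(2c_2+1)\}$. Then $\ell_{j+1}\le\ell_j/2+c_2$, so $\ell_J\le2c_2+1$. By (16), $N(\ell_J)=0$.

Finally apply Lemma A.3, with $m=n-\ell_J$, to an arbitrary $z\in A_n\setminus S_{J+1}$. It shows that $z$ is within $3r(z)$ of a sample in $W$, and $3r(z)\le4\tau$ by (12). Since $c_0$ was arbitrarily large, the lemma follows. ∎

**Proof of Theorem 3.** The rule satisfies (7). With probability at least $1-\delta/2-o(1)$, the conclusions of Lemmas A.2 and A.4 both hold. Then $A_n$ has volume at least a constant times $n^{-2}\tau^d$, and $\tau^d\ge1/n$ for large $n$. Its part outside $S(y,(w+4)\tau)$ has volume $O(n^{-10})$. So step $n$ is not idle, and $X_{n+1}\in S(y,(w+4)\tau)$ with conditional probability $1-o(1)$. Since $\tau\to0$, the theorem follows. ∎

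**Lemma A.5.** *Fix $n$ and a Borel set $G\subset B$. Let $E$ be the event that step $n$ is not idle and $X_{n+1}\in G$. Suppose that $E$ has probability greater than $p$ under a rule $F$. Then there are a Borel function $u:B\to[0,1]$ and a number $\lambda\in(1,1+h)$ such that $\mathbf P_{Q'}(E)>p$ for all Borel functions $Q'$ sufficiently close in Lebesgue measure to $\lambda F(\cdot,u(\cdot))$.*

**Proof of Lemma A.5.** Partition $B$ into small cubes, and let $u$ be constant on each, with independent uniform values. The search for $F(\cdot,u(\cdot))$ can be coupled with the search under $F$ until two non-idle samples fall in the same small cube. Under $F$ the non-idle samples are distinct. So the probability that this happens by step $n$ tends to zero with the mesh. Averaging over $u$, we find a nonrandom $Q=F(\cdot,u(\cdot))$ with $\mathbf P_Q(E)>p$.

For a given set $\sigma\subset\{1,\ldots,n\}$ of idle steps, the vector $\mathbf x$ of non-idle samples has the subprobability density $\phi_\sigma(\mathbf x,Q(\mathbf x))$, where
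$$\phi_\sigma(\mathbf x,\mathbf v)=\prod_{m\notin\sigma}\frac{\mathbf 1\{x_{m+1}\in A_m\}}{\operatorname{vol}(A_m)}\prod_{m\in\sigma}\mathbf 1\{A_m=\emptyset\}.$$
Here $A_m$ is computed from the points $\mathbf x$ and the values $\mathbf v$, and $0/0=0$.

Define $\phi_\sigma^\circ\le\phi_\sigma$ by requiring, for $m\in\sigma$, that the *open* cubes cover $B$. The first product is continuous in $\mathbf v$ wherever it is positive, and an open cover of $B$ survives small changes of the radii. So $\phi_\sigma^\circ$ is lower semicontinuous in $\mathbf v$.

If $A_m=\emptyset$, the closed cubes of positive radius already cover $B$. Multiplying the values by $\lambda>1$ makes each of them strictly larger. Thus
$$\liminf_{\lambda\downarrow1}\phi_\sigma^\circ(\mathbf x,\lambda\mathbf v)\ge\phi_\sigma(\mathbf x,\mathbf v).$$
By Fatou's lemma, for some $\lambda\in(1,1+h)$,
$$\sum_{\sigma\not\ni n}\int_{x_{n+1}\in G}\phi_\sigma^\circ(\mathbf x,\lambda Q(\mathbf x))\,d\mathbf x>p.$$
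If $Q_k\to\lambda Q$ almost everywhere, a second use of Fatou's lemma bounds $\liminf_k\mathbf P_{Q_k}(E)$ below by this sum. Every sequence converging in measure has a subsequence converging almost everywhere, and the lemma follows. ∎

**Proof of Theorems 1 and 2.** If $Q\in\mathcal C$, each radius is at most $C\gamma_n\|X_i-x_0\|$, and $C\gamma_n<1$. So $x_0\in A_n$ unless $x_0$ has been sampled, which has probability zero. Almost surely, no step is idle.

Let $\mathcal X$ be $C(B)$ or $\mathcal C$. Both are complete. Fix a countable dense subset $D_0$ of $D$ consisting of points $y$ as in Section 3, and omit $x_0$ in the case of Theorem 2. For $y\in D_0$ and $j\ge1$, let $\mathcal G(y,j)$ be the interior of the set of $Q\in\mathcal X$ such that
$$\mathbf P_Q\{\|X_{n+1}-y\|<2^{-j}\}>1-2^{-j}\quad\text{for some }n\in\mathcal N,\ n\ge j.\tag{18}$$
We show that $\mathcal G(y,j)$ is dense. Let $Q_0\in\mathcal X$ and $\epsilon>0$.

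For Theorem 1 we may assume that $\min Q_0=0$, because adding a constant does not change the search. Choose a sphere $Z\not\ni y$ on which $Q_0\le\epsilon$. Choose a positive Lipschitz function $f$, constant near $y$, with $|f-Q_0|\le\epsilon$. This is case (A).

For Theorem 2 choose such a $Z$ with centre $x_0$. Take a close Lipschitz approximation of $Q_0$ and truncate it between $2a\|x-x_0\|$ and $(C-2a)\|x-x_0\|$, with $a>0$ small. Then make it constant in a small neighbourhood of $y$. This gives $|f-Q_0|\le\epsilon$ and
$$a\|x-x_0\|\le f(x)\le(C-a)\|x-x_0\|,$$
which is case (B).

Choose $h\le1/10$ with $3h\max f\le\epsilon$, and in case (B) also with $(1+3h)(C-a)\le C$. Theorem 3 and Lemma A.5 give a Borel function $Q_1=\lambda F(\cdot,u(\cdot))$ such that (18) holds for all functions close to $Q_1$ in measure. By (7), $|Q_1-Q_0|\le2\epsilon$. In case (B), also $0\le Q_1(x)\le C\|x-x_0\|$.

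By Lusin's theorem and truncation, $Q_1$ is a limit in measure of continuous functions obeying the same bounds. A sufficiently close one satisfies (18) together with a uniform neighbourhood, so it belongs to $\mathcal G(y,j)$. This proves density.

By Baire's theorem, a typical $Q$ lies in every $\mathcal G(y,j)$. It also lies in the open dense set on which $\epsilon_Q>0$. Given $x\in D$, choose $y_i\in D_0$ with $y_i\to x$. By (18) there are $n_1<n_2<\cdots$ in $\mathcal N$ with
$$\mathbf P_Q\{\|X_{n_i+1}-y_i\|\ge2^{-i}\}\le2^{-i}.$$
The Borel–Cantelli lemma gives (a). Taking for $x$ a maximizer of $Q$ on $D$ gives (b). ∎

**Proof of the Corollary.** If $\Delta_n\to0$, use Theorem 1. Otherwise $n\gamma_n^d$ is bounded, and we use the volume estimate indicated in [3]. If $Q(X_n)\to q_{\min}$ in probability, then
$$\mathbf E\operatorname{vol}(B\setminus A_n)\le(2\gamma_n)^d\sum_{i\le n}\mathbf E(Q(X_i)-q_{\min})^d\to0.$$
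Hence $\mathbf P\{Q(X_{n+1})>q_{\min}+\epsilon\}\ge\operatorname{vol}\{Q>q_{\min}+\epsilon\}-o(1)$ for every $\epsilon>0$. This forces $Q$ to be constant, and the constants are nowhere dense in $C(B)$. ∎
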